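# A cube-root barrier for circulation oracles that return walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu's deterministic matching and flow algorithms rest on a dynamic oracle that returns a circulation of approximately best ratio as a list of walks, with every traversal charged. On instances of size $S$ its overhead is $\exp O((\log S)^{4/5}(\log\log S)^{1/5})$. We prove, without complexity assumptions, that every oracle of this form has overhead $\exp\Omega((\log S)^{1/3})$. The bound follows from a trade-off for all online algorithms that build ratio cycles or approximate shortest paths by concatenating stored walks. The exponent $1/3$ is optimal when only concatenations are counted and deletions are last-in, first-out. These bounds concern the oracle and do not bound the complexity of flow itself.

## 1 Introduction

A fast flow algorithm cannot afford to write out the cycles on which it augments. It keeps long walks in a dynamic forest and assembles each cycle from a few of them. This assembly has an unavoidable cost, even when finding a good cycle is free.

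The routing theorem in [15, Proposition 2.1] uses one parameter $E$ for both the approximation factor and the amortized work. We call a structure with its interface a *forest oracle* of overhead $E$. Section 2 gives the definitions. Throughout, $S\ge16$ bounds the instance size, logarithms have base two, $U=\lceil\log S\rceil$ and $h=\log U$.

**Theorem 1.1** (Routing overhead)**.** *Every forest oracle, with returned walks measured by traversal length, has overhead*

$$E\ge 2^{\Omega(U^{1/3})}.$$

*This holds on simple subcubic graphs with unit lengths and at most one nonzero price, under edge insertions and deletions.*

Thus the exponent $4/5$ in the routing theorem cannot be lowered below $1/3$. The proof applies to the more general *walk programs*, which pay one unit to concatenate two stored walks and nothing for other computation. A *stack sequence* always deletes the newest edge still present.

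**Theorem 1.2** (Concatenations and approximation)**.** *There are absolute constants $c,c'>0$ such that the following hold for ratio queries, and also for path queries.*

*(a) Every randomized walk program with amortized cost $R\ge1$ and approximation factor $\alpha$ satisfies*

$$\alpha\ge\tfrac13\,2^{cU/\log^2(RU)}, \tag{1}$$

*even on stack sequences of the graphs in Theorem 1.1.*

*(b) For $2^{c'h^2}\le R\le S$, a deterministic walk program of amortized cost $R$ achieves $\log\alpha=O(h+Uh^3/\log^2R)$ on all stack sequences.*

The hard graph is built in random rounds. Each round joins blocks by complete graphs and doubles the number of pieces in a direct path. Too many pieces are possible for a program to prepare them all. It can reuse prepared pieces by visiting a third block, but this lengthens the walk by a constant factor. Informally, it must accept such a detour once in every $O(\log R)$ rounds, out of about $U/\log R$. Sections 3–5 prove (a), and Section 6 proves (b). Table 1 lists three cases.

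Table 1: Approximation factors of walk programs.

| Amortized cost | Necessary | Sufficient on stack sequences |
|---|---|---|
| $R=U^{O(1)}$ | $S^{\Omega(1/h^2)}$ | Outside the range of (b) |
| $R=2^{U^\delta}$, fixed $0<\delta<1/2$ | $2^{\Omega(U^{1-2\delta})}$ | $2^{O(U^{1-2\delta}h^3)}$ |
| $R=\alpha$ | $2^{\Omega(U^{1/3})}$ | $2^{O(U^{1/3}h)}$ |

Part (b) is not a running-time bound, and the best exponent in the routing theorem remains open between $1/3$ and $4/5$. Part (a) does not cover oracles that return only numbers, measure length after cancellation, or serve only the updates generated by a particular flow algorithm.

**Prior work.** Ratio cycles entered almost-linear flow through Chen et al. [4]. Kyng et al. [14] extract them from the forests of the distance oracle in [13]. They propose polylogarithmic dynamic distances, with efficient flow updates along paths, as a route to near-linear flow. Theorem 1.2 excludes such oracles when their paths are assembled from forest paths. Wice [17] has since obtained randomized near-linear static flow without a dynamic ratio search.

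The conditional bounds of Jin and Xu [11] exclude constant stretch at subpolynomial operation time, but allow polylogarithmic stretch. Under insertions alone, distance estimates with polylogarithmic stretch and amortized time are known [6]. The closest model to ours is that of certified shortcuts and hopsets, studied by Haeupler, Roeyskoe and Zhang [9]. Their lower bounds and the hopset bounds of [1] are static. In a static undirected graph, near-linearly many concatenations already give logarithmic stretch [16].

Counting concatenations follows the semigroup model of range searching [7], and geometrically shrinking epochs come from Fredman and Saks [8]. Our blocks resemble Sierpiński graphs [12] with random attachment points.

## 2 Forests and stored walks

A sequence starts with $n$ isolated vertices and has $m$ insertions, deletions and queries, where $n+m\le S$. Each insertion creates a new edge with a positive integer length and an integer price, both of magnitude at most $S$. Graphs are undirected, and reversing an edge negates its price. Algorithms are online.

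For a walk $W$, let $\gamma(W)$ be its signed price and $\ell(W)$ its length, counting every traversal. Let $\rho$ be the maximum of $|\gamma(C)|/\ell(C)$ over simple cycles, or zero if there are none.

**Forest oracles.** A forest oracle maintains a forest by links and cuts. Until it is cut, each forest edge carries one fixed signed graph edge or an empty image. When $\rho>0$, a query returns a list of signed edges and forest paths. Their images are walks in the current graph and sum to a circulation. Their total length $V$ is positive, and their total price has magnitude at least $\rho V/E$. The number of links, cuts and list entries is $O(E(n+m))$.

These are the only guarantees of [15, Proposition 2.1] that we use. In particular, an edge may have any number of copies.

**Walk programs.** Trivial walks, inserted edges and reversals of stored walks are stored for free. At unit cost a program can store the concatenation of two stored walks, keeping both factors. A walk is *live* if all its edges are present. Fix $\alpha\ge1$.

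- A *ratio query* with $\rho>0$ asks for a live stored closed walk $C$ with $|\gamma(C)|\ge\rho\ell(C)/\alpha>0$.
- A *path query* names connected vertices $s,t$ and asks for a live stored $s$–$t$ walk of length at most $\alpha\operatorname{dist}(s,t)$.

The amortized cost is $R$ if the expected number of concatenations on every fixed sequence is at most $R(n+m)$. Each answer must be correct with probability at least $1/2$.

**Lemma 2.1** (Simulation)**.** *A forest oracle of overhead $E\le S$ gives a walk program for ratio queries with $\alpha=E$ and $R=O(EU)$.*

*Proof.* The forest has $O(ES)$ edges. Maintain it by top trees [2], which perform a link, cut or path exposure with $O(U)$ cluster joins and splits. Store the image of a cluster path whenever that image is a walk. A cluster path is the concatenation of at most two child cluster paths. If its image is a walk, theirs are walks or empty. Each join therefore costs at most one concatenation.

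Expose each returned path to store its image. Since the list sums to a circulation, equally many of its walks start and end at each vertex. Chain them into closed walks, using at most one concatenation per entry. One of these has absolute ratio at least that of the list. □

For $E\le S$, inequality (1) now gives $\log(3E)=\Omega(U/\log^2(EU))$. Hence Theorem 1.1 follows from Theorem 1.2(a).

## 3 Random blocks

Fix $R\ge1$ and put

$$K=\lceil66U^3R\rceil,\qquad g=16K,\qquad Q=Ug,\qquad k=\left\lfloor\frac{\log S}{\log Q}\right\rfloor-3.$$

If $k<1$, then $U=O(\log(RU))$ and (1) is trivial for small $c$. Otherwise $k\ge\log S/(5\log Q)$ and $k+1\le U$. For $0\le j\le k$ let

$$q_j=(k+1-j)g\le Q,\qquad b_j=q_{j+1}\cdots q_k,\qquad L_j=2^{j+1}q_0.$$

We construct graphs $G_0\subset\dots\subset G_k$ with unit lengths and zero prices. The graph $G_j$ has $b_j$ components, called *$j$-blocks*, and each has $q_j$ *children*.

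A $0$-block is a comb. Take a path on $q_0$ vertices and attach a pendant path of $q_0$ edges to each vertex. The pendant paths are the children, and their far ends are *tips*. These edges have level zero, and all tips are *$0$-free*.

Round $j\ge1$ has three steps.

1. Order the $(j-1)$-blocks uniformly at random and cut the order into groups of $q_j$. Each group forms the children of one $j$-block.
2. Independently in each $(j-1)$-block $A$, choose an ordered list of $q_j-1$ tips, uniformly among lists of $(j-1)$-free tips in different children of $A$. These are its *ports of level $j$*.
3. Assign the list, in order, to the other members of the group. Join every two members by an edge of level $j$ between the ports they assigned to each other.

A $(j-1)$-free tip of $A$ is *$j$-free* if the child of $A$ containing it received no port in round $j$. Exactly $q_{j-1}-(q_j-1)=g+1$ children of $A$ receive none. By induction, every child of a $j$-block contains exactly $(g+1)^j$ tips that are $j$-free. No tip becomes a port twice, so the graphs are simple and subcubic. Write $f_j$ for the number of edges of level $j$. Thus $f_j=b_j\binom{q_j}{2}$ for $j\ge1$.

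**Direct paths.** A *$j$-pair* is an unordered pair of $j$-free tips in different children of one $j$-block. Inside a $(j-1)$-block, a port of level $j$ forms a $(j-1)$-pair with every other such port and with every $j$-free tip.

For a $0$-pair $st$, let $\pi(st)$ be the path in its comb. For a $j$-pair with $j\ge1$, let $xx'$ be the level-$j$ edge from the child containing $s$ to the child containing $t$. The *direct path* $\pi(st)$ consists of $\pi(sx)$, this edge and $\pi(x't)$. Two tips of a comb are at distance between $2q_0$ and $3q_0-1$, so induction gives

$$\ell(\pi(st))+1\le\tfrac32L_j. \tag{2}$$

**Segments.** Removing all traversals of edges of level above $i$ breaks a walk $W$ into its *$i$-segments*, which may be trivial. Let $\sigma(W)$ be the set of unordered end pairs of these segments over all $i\ge0$. The two ends may coincide. Then $\sigma(\pi(st))=\{st\}$ for a $0$-pair, and otherwise

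$$\sigma(\pi(st))=\{st\}\cup\sigma(\pi(sx))\cup\sigma(\pi(x't)). \tag{3}$$

A segment between existing ports helps few direct paths.

**Lemma 3.1** (Rare segments)**.** *Fix $G_j$ with $j\ge1$, and a pair $p$ of ports of level at most $j$. For a uniformly random $j$-pair $st$,*

$$\Pr[p\in\sigma(\pi(st))]\le\frac1{(g+1)f_j}.$$

*Proof.* Say that $st$ *covers* a pair of vertices $p$ if $p\in\sigma(\pi(st))$ and $p\ne st$. A pair covered by a $j$-pair contains a port of level at most $j$. We first show that all $j$-pairs covering a given $p$ meet the same two children of a $j$-block. This is vacuous for $j=0$.

Let $st$ cover $p$, and name its ends so that $p\in\sigma(\pi(sx))$ in (3). The $(j-1)$-block $A$ containing $s$ and $x$ is determined by $p$.

If $p$ contains no port of level below $j$, then $p=sx$, and $x$ is the only port in $p$. Otherwise $sx$ covers $p$. By induction, $p$ determines the two children of $A$ met by $sx$. The child containing $s$ has no port of level $j$, and the other has exactly one. Hence $p$ determines both $x$ and the child of $A$ containing $s$. In either case $x$ determines the edge $xx'$, completing the induction.

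For a pair of ports only the second case can occur, since $s$ is $j$-free. A random $j$-pair uses a specified level-$j$ edge with probability $1/f_j$. Given this, its end in $A$ lies in a specified child of $A$ with probability at most $1/(g+1)$. □

## 4 A potential for length and unpaid segments

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$ be a filtration. Assume that $\mathcal F_j$ determines the first $j$ rounds, and that round $j$ has its stated distribution given $\mathcal F_{j-1}$. Let $\emptyset=P_0\subseteq\dots\subseteq P_k$ be sets of *paid* pairs. Assume that $P_j$ is determined by $\mathcal F_j$, consists of pairs of ports of level at most $j$, and satisfies

$$|P_j\setminus P_{j-1}|\le Kf_j. \tag{4}$$

Put $\Lambda=gQ^2$ and $a=\log(8\Lambda Q^6)=O(\log(RU))$. Relative to a $j$-pair $st$, give weight one to the pairs in $\sigma(\pi(st))$ and weight $1/\Lambda$ to all others. The *debt* $\kappa_j(W)$ of an $s$–$t$ walk in $G_j$ is the total weight of $\sigma(W)\setminus P_j$. Since $st$ is unpaid, $\kappa_j(W)\ge1$. Define

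$$X_j(st)=\sup_W\left(\frac{L_j}{\ell(W)}\right)^{a}\kappa_j(W)^{-1/2},$$

and let $\mu_j$ be the mean of $X_j$ over all $j$-pairs.

**Lemma 4.1** (Decay)**.** *Under these assumptions, $\mathbb E\mu_k\le(4/5)^k$.*

*Proof.* Tips of a comb are at distance at least $L_0$, so $\mu_0\le1$. Fix $j\ge1$ and a $j$-pair $st$. Let $Z$ be the total weight, relative to $st$, of the pairs of $P_j\setminus P_{j-1}$ that lie in its $j$-block.

**Two segments.** Take an $s$–$t$ walk $W$ in $G_j$ of length $\ell$ and debt $\kappa$. Suppose $W',W''$ are $(j-1)$-segments of $W$ in different children, whose ends form $(j-1)$-pairs $p',p''$. Write $\ell',\ell''$ for their lengths and $\kappa',\kappa''$ for their debts at stage $j-1$.

The sets $\sigma(W')$ and $\sigma(W'')$ are disjoint subsets of $\sigma(W)$. Each pair counted in $\kappa'$ or $\kappa''$ is counted in $\kappa$ or in $Z$. Therefore

$$2\sqrt{\kappa'\kappa''}\le\kappa'+\kappa''\le\lambda(\kappa+Z)\le\lambda\kappa(1+Z)$$

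with $\lambda=\Lambda$. If $p'=sx$ and $p''=x't$, then (3) shows that no weight decreases in passing to $st$, and we may take $\lambda=1$. Whenever $\ell\ge2\theta\sqrt{\ell'\ell''}$, the identity $L_j=2L_{j-1}$ gives

$$\frac{(L_j/\ell)^{2a}}{\kappa}\le\theta^{-2a}X_{j-1}(p')X_{j-1}(p'')\frac{\sqrt{\kappa'\kappa''}}{\kappa}\le\frac{1+Z}{2}\,\lambda\theta^{-2a}X_{j-1}(p')X_{j-1}(p''). \tag{5}$$

**Direct walks and detours.** If $W$ uses only one distinct edge of level $j$, that edge is $xx'$. Its first and last $(j-1)$-segments satisfy (5) with $\lambda=\theta=1$.

Otherwise two successive level-$j$ traversals use different edges. The segment between them joins distinct ports. With the first and last segments, this gives three segments whose ends are $(j-1)$-pairs. Let $W'$ be the shortest. The first and last lie in different children, so one of the three, say $W''$, lies in a different child from $W'$. Then

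$$\ell\ge2\ell'+\ell''\ge2\sqrt2\sqrt{\ell'\ell''},$$

and (5) holds with $\lambda=\Lambda$ and $\theta=\sqrt2$.

Taking the supremum over $W$ yields $X_j(st)^2\le(1+Z)Y/2$, where

$$Y=X_{j-1}(sx)X_{j-1}(x't)+\frac1{8Q^6}\sum_{p',p''}X_{j-1}(p')X_{j-1}(p'').$$

Here $p',p''$ range over $(j-1)$-pairs in different children of the block, with ends among $s,t$ and the ports of level $j$. There are at most $Q^6$ terms.

**Averaging.** Choose $st$ uniformly. By (4) and Lemma 3.1,

$$\mathbb E[Z\mid\mathcal F_j]\le Kf_j\left(\frac1{(g+1)f_j}+\frac1{b_j\Lambda}\right)\le\frac{2K}{g}=\frac18.$$

To bound $Y$, condition only on $\mathcal F_{j-1}$, which fixes $X_{j-1}$. Append to the port list of each $(j-1)$-block $A$ a uniform $j$-free tip $z_A$, using fresh randomness. The extended list is uniform among lists of $q_j$ tips that are $(j-1)$-free and lie in different children. Any two entries thus form a uniform $(j-1)$-pair of $A$. The lists are independent of one another and of the random order.

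We may sample $st$ by choosing two positions in a random group and taking their appended tips. Fix the group index and these positions. Each term of $Y$ is then specified by two different positions in the order and two list indices at each. The blocks in these positions are a uniform pair of distinct blocks. If $\nu_A$ is the mean of $X_{j-1}$ on $A$ and $b=b_{j-1}$, each product has expectation

$$\frac{\sum_{A\ne A'}\nu_A\nu_{A'}}{b(b-1)}=\frac{(\sum_A\nu_A)^2-\sum_A\nu_A^2}{b(b-1)}\le\mu_{j-1}^2.$$

Hence $\mathbb E[Y\mid\mathcal F_{j-1}]\le\frac98\mu_{j-1}^2$. Cauchy–Schwarz now gives

$$\mathbb E[\mu_j\mid\mathcal F_{j-1}]\le\sqrt{\tfrac9{16}\cdot\tfrac98}\;\mu_{j-1}\le\tfrac45\mu_{j-1}.\qquad\square$$

## 5 The update sequence

We prove Theorem 1.2(a), first for ratio queries. Put $f_{k+1}=1$. An *epoch of depth $j\le k$* inserts the edges of level $j$, using fresh randomness. It then runs $\lceil f_j/f_{j+1}\rceil$ epochs of depth $j+1$ and deletes its edges in reverse order. An epoch of depth $k+1$ joins a uniform $k$-pair by an edge of level $k+1$, length one and price one. It asks one query and deletes that edge.

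The input is one epoch of depth zero. It is a stack sequence of simple subcubic graphs, chosen independently of the program.

Let $N_j$ count the epochs of depth $j$. The formulas for $f_j$ give $f_{j+1}\le f_j/g$, so

$$f_0\le N_jf_j\le(1+1/g)^{k+1}f_0\le2f_0.$$

Also $n\le2f_0$ and $f_0\le2Q^{k+2}$. Consequently

$$n+m\le(4k+12)f_0\le16kf_0\le Q^{k+3}\le S.$$

**Work in one epoch.** Choose a query uniformly at random. Let $M_j$ count the concatenations in the depth-$j$ epoch containing it. That epoch is uniform among $N_j$ epochs, so $\mathbb EM_j\le16kRf_j$. By Markov's inequality and a union bound, with probability at least $3/4$,

$$M_j\le64U^2Rf_j\qquad(1\le j\le k+1). \tag{6}$$

On this event $(k+1)(M_j+2)\le Kf_j$.

**Paid pairs.** For $j\le k$, let $\tau_j$ be the moment just before the chosen epoch of depth $j+1$ begins. The graph at that moment is $G_j$. Let $\tau_{k+1}$ be the moment when the chosen query has been answered. Let $\mathcal F_j$ record the query index, the program's random bits and the input before $\tau_j$. This filtration satisfies the assumptions of Section 4.

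Call an $i$-segment *inner* if an edge of level above $i$ precedes it and another such traversal follows it. Let $I_j$ be the set of end pairs of inner segments of the live stored walks at $\tau_j$. Then $I_0=\emptyset$. For $j\le k$, the set $I_j$ consists of pairs of ports of level at most $j$.

Edges present at $\tau_{j-1}$ survive until $\tau_j$, and all other edges present at $\tau_j$ are new. Thus a walk stored by $\tau_{j-1}$ is live at both moments or at neither. Single edges have no inner segments, and reversal changes no end pair. A live concatenation has live factors. For each $0\le i\le k$, at most one of its inner $i$-segments is not inner in a factor, namely the one at the junction. Therefore

$$I_{j-1}\subseteq I_j,\qquad|I_j\setminus I_{j-1}|\le(k+1)M_j. \tag{7}$$

Form $P_j$ by adding $I_j\setminus I_{j-1}$ to $P_{j-1}$ if this difference has at most $Kf_j$ elements, and by adding nothing otherwise. Lemma 4.1 applies, and $P_k=I_k$ under (6).

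**The last answer.** With probability at least $1/4$, (6) holds and the chosen answer $C$ is correct. Let $st$ be the priced edge. By (2), $\rho\ge2/(3L_k)$.

Cut $C$ cyclically at its traversals of this edge. At least $|\gamma(C)|$ pieces lie between successive traversals in the same direction, and these pieces join $s$ to $t$ in $G_k$. One of them, $W$, has

$$\ell(W)\le\ell(C)/|\gamma(C)|\le\alpha/\rho\le\tfrac32\alpha L_k.$$

Every segment of $W$ is inner in $CC$, which takes one more concatenation. Hence (7) gives $\kappa_k(W)\le(k+1)(M_{k+1}+1)\le K$. Since $st$ is uniform given $\mathcal F_k$,

$$\tfrac14(3\alpha/2)^{-a}K^{-1/2}\le\mathbb EX_k(st)=\mathbb E\mu_k\le(4/5)^k.$$

As $4\sqrt K\le2^a$, we obtain $\alpha\ge\frac13(5/4)^{k/a}$. The estimate $k/a=\Omega(U/\log^2(RU))$ proves (1).

For path queries, omit the priced edge and ask for an $s$–$t$ walk $W$. Again $\ell(W)\le\frac32\alpha L_k$. At most two of its segments at each level are not inner, so $\kappa_k(W)\le(k+1)(M_{k+1}+2)\le K$. The same calculation applies. □

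**Corollary 5.1** (Insertions with worst-case cost)**.** *Bound (1) also holds without deletions if every operation uses at most $R$ concatenations.*

*Proof.* Run one epoch of each depth and stop after the query. In (7), count only the concatenations between $\tau_{j-1}$ and $\tau_j$. There are at most $2Rf_j$, so (6) always holds. □

## 6 Nearly matching programs for stack sequences

We use two static results.

**Proposition 6.1** (Hopsets [10, Theorem 1] and two-step routes [16])**.** *Let $N\le S$ and $\varepsilon=U^{-2}$. There is an integer $\beta=2^{O(h^2)}$ with the following properties.*

*(i) An undirected graph with positive lengths and $N$ vertices has a hopset of $O(N)$ extra edges, each as long as the distance between its ends. After adding them, every connected pair has a path of at most $\beta$ edges and stretch at most $1+\varepsilon$.*

*(ii) A metric on $N$ points has $O(NU)$ pairs such that any two points are joined by at most two of these pairs, with stretch at most $2U-1$.*

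These are the cited constructions with $\lceil h\rceil$ and $U$ levels, respectively. We now reuse the letters $k$ and $G_j$, and put

$$B=\lceil R^{1/4}\rceil,\qquad k=\left\lceil\frac{\log S}{\log B}\right\rceil\le U,\qquad d=\left\lfloor\frac{\log R}{4\log(\beta+2)}\right\rfloor.$$

For large $c'$ we have $d\ge1$ and $k/d=O(Uh^2/\log^2R)$.

### 6.1 Layers

We rebuild layers at geometric intervals, as in the logarithmic method [3]. Let $G_0$ have no edges and let $G_k$ be the current graph. For $1\le j<k$, after every $B^{k-j}$ updates, reset $G_j$ to the current stack without its newest $2B^{k-j}$ edges. If the stack is shorter, take no edges.

The edges of $G_j$ survive until its next reset. The latest resets of $G_{j-1}$ and $G_j$ are fewer than $B^{k-j+1}$ updates apart. Hence $G_{j-1}\subseteq G_j$, and their difference has at most $3B^{k-j+1}$ edges. For $j=1$ this follows from $S\le B^k$.

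Let $T_j$ be the set of ends of these edges. Form a graph $J_j$ on $T_j$ from these edges, together with an *old edge* of length $\operatorname{dist}_{G_{j-1}}(x,y)$ for each pair connected in $G_{j-1}$. Distances in $J_j$ equal those in $G_j$. Fix a hopset of $J_j$. During a path query for $s,t$, put $T_{k+1}=\{s,t\}$.

### 6.2 Expansion and lookup

For $x,y\in\bigcup_{j>i}T_j$ connected in $G_i$, the procedure $\mathrm{Route}_i(x,y)$ stores an $x$–$y$ walk in $G_i$. Write $\alpha_i$ for its stretch bound. For $i=0$ the walk is trivial and $\alpha_0=1$. When $d$ does not divide $i$, the procedure uses expansion. At positive multiples of $d$ it uses lookup.

**Hopset walks.** Layer $i$ stores a walk for each hopset edge of $J_i$. Build these in order of increasing length, following the scale-by-scale method of Cohen [5].

For an edge of length $D$, take a shortest path between its ends in $J_i$. Remove one edge so that both remaining parts have length at most $D/2$. Replace each part using Proposition 6.1(i). Every hopset edge used has length at most $3D/4$, so its walk is already stored. Realize old edges by $\mathrm{Route}_{i-1}$ and concatenate the at most $2\beta+1$ pieces. Since $1\le D\le S^2$, the resulting stretch is at most $(1+\varepsilon)^{O(U)}\alpha_{i-1}$.

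**Expansion.** A shortest $x$–$y$ path in $G_i$ either lies in $G_{i-1}$, or splits into two paths of $G_{i-1}$ and a middle part between vertices of $T_i$. Replace the middle part using the hopset. This gives at most $\beta+2$ pieces. Each is a graph edge, a hopset walk or a call to $\mathrm{Route}_{i-1}$. The stretch is again at most $(1+\varepsilon)^{O(U)}\alpha_{i-1}$.

**Lookup.** Each layer $j\le k+1$ has a table for every positive multiple $i<j$ of $d$. It contains walks, built by expansion at level $i$, for the following pairs.

1. The pairs of Proposition 6.1(ii) for $T_j$ in the metric of $G_i$, taken in each component.
2. Each $x\in T_j$ with its nearest reachable vertex of $T_{j'}$ in $G_i$, for every $i<j'<j$.

To route from $x\in T_j$ to $y\in T_{j'}$ with $j'\le j$, move to that nearest vertex $z$, taking $z=x$ if $j'=j$. Then use at most two table walks from $z$ to $y$. As $\operatorname{dist}_{G_i}(z,y)\le2\operatorname{dist}_{G_i}(x,y)$, lookup loses at most a further factor $4U$. It costs two concatenations.

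**Total cost.** At each reset, rebuild the affected layers in increasing order. Within a layer, build the tables in increasing order of $i$ and then the hopset walks. Every call uses data already built. Data of layer $j$ depend only on layers up to $j$, and resetting a layer resets all later ones.

Expansion multiplies the quantity "cost plus one" by at most $\beta+2$, and lookup returns it to three. Every expansion or routing call therefore costs at most $3(\beta+2)^d\le3R^{1/4}$. Rebuilding layer $j$ costs $O((U^2+\beta)R^{1/4}|T_j|)$. The amortized cost over all layers is

$$O\big(kB(U^2+\beta)R^{1/4}\big)=2^{O(h^2)}R^{1/2}\le R/4$$

for large $c'$. A path query builds the tables for $T_{k+1}$ and calls $\mathrm{Route}_k$ within the same bound. Its stretch satisfies

$$\alpha_k\le(1+\varepsilon)^{O(Uk)}(4U)^{k/d},\qquad\log\alpha_k=O(1+Uh^3/\log^2R).$$

### 6.3 From paths to ratio cycles

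We use linearity of prices, as in the local corrections of [14] and [15, Section 2]. Let $C$ be an optimal simple cycle. A loop is already stored. Otherwise split the edge sequence of $C$ repeatedly in half, obtaining a binary tree of intervals of depth at most $U$.

Assign a walk $W_I$ to each interval $I$. A leaf receives its edge and the root receives the trivial walk. Every other interval receives the walk that a path query between its ends would return. If $I$ has halves $I',I''$, let $C_I$ follow $W_{I'}$, then $W_{I''}$, and return along $W_I$. Prices telescope, and intervals of equal depth are disjoint. Thus

$$\sum_I\gamma(C_I)=\gamma(C),\qquad\sum_I\ell(C_I)\le2U\alpha_k\,\ell(C).$$

Some $C_I$ has absolute ratio at least $\rho/(2U\alpha_k)$. The program identifies it by free computation and stores it using at most three path queries and two concatenations. This proves Theorem 1.2(b). □
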